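# THE PRICE OF LOW DISCREPANCY IN NONPARAMETRIC DENOISING OF A MULTIDIMENSIONAL SIGNAL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A signal on $[-1,1]^d$ is measured at $n$ points in independent Gaussian noise. Its error of best $L_p$ approximation by polynomials of degree $N$ is at most $N^{-s}$, where $2\le p\le\infty$ and $s>2d/p$. For every $\delta$ between $(\log n)^d/n$ and $1$ we find the exact order of the minimax $L_p$ risk over all plans of experiment, sequential ones included, with discrepancy at most $\delta$.

For $p<4$ low discrepancy costs nothing in order. For $p\ge4$ no sequence of plans with discrepancy tending to zero is optimal in order, and for $p>4$ plans with discrepancy $O((\log n)^d/n)$ lose a power of $n$. On the latter plans, adaptation to $s$ in a bounded range without loss in order is possible exactly when $p<4$, or $p=4$ and $d\ge2$.

When smoothness is measured in another norm $L_q$, with $s>2d/q$, we find the risk up to logarithmic factors.

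---

**1. Statement of problem.** Let $d\ge1$, let $\mu$ be the uniform probability measure on $I=[-1,1]^d$, and let $\|\cdot\|_p$ be the norm of $L_p(\mu)$. We observe

$$y_i=f(x_i)+\sigma\xi_i,\qquad i=1,\dots,n,\tag{1}$$

where $\sigma>0$ is known and the $\xi_i$ are independent standard Gaussian variables. The plan $V=(x_1,\dots,x_n)$ may be *sequential*: $x_i$ may depend on earlier observations and on auxiliary randomness. It is *non-sequential* if it does not depend on the observations, and *fixed* if it is also non-random.

Let $n(R)$ be the number of points of the plan in a set $R$. The discrepancy is

$$\operatorname{disc}V=\sup_R|n(R)/n-\mu(R)|,$$

where $R$ runs over the axis-parallel boxes in $I$. Using only boxes anchored at a vertex changes it by at most a factor depending on $d$.

Ostrovsky and Sirota [1] argue that multidimensional denoising calls for plans, such as Niederreiter's, with

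$$\operatorname{disc}V\le C(\log n)^d/n.\tag{2}$$

They measure smoothness by best polynomial approximation in $L_2$. In their Section 5 they state, without specifying a class of signals, that an adaptive Legendre estimator on such a plan is optimal in order in every $L_p$, $2<p\le\infty$.

Let $E_N(f)_q$ be the $L_q$ distance from $f$ to the polynomials of degree at most $N$ in each variable. We use the classes

$$K_q(s)=\{f\in C(I):\ \|f\|_q\le1,\ \ E_N(f)_q\le N^{-s}\ \text{for all }N\ge1\},\qquad s>2d/q.$$

The restriction on $s$ makes the class bounded in $C(I)$. The class $K_2(s)$ is the uniform, one-sided version of the power-law assumption of [1].

Call $V$ a *$\delta$-plan* if $\mathbf E_f\operatorname{disc}V\le\delta$ for every continuous $f$. **Our aim is to find, as a function of both $n$ and $\delta$, the order of**

$$\mathcal R_{p,q}(n,\delta)=\inf_{\delta\text{-plans}}\ \inf_{\hat f}\ \sup_{f\in K_q(s)}\mathbf E_f\|\hat f-f\|_p .$$

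The value $\delta=1$ leaves the plan unrestricted.

For ordinary Hölder, Sobolev and Besov classes the minimax rates are classical and are attained on regular grids [2]–[4]. The closest earlier results concern polynomial expansions on an interval or a ball in white noise [5]–[7]. They show that the boundary changes the minimax exponents, and the critical value $p=4$ already occurs in that literature. In those models there is no plan to choose. Regression with a prescribed inhomogeneous design is studied in [8]. For polynomial regression, the benefit of placing more points near the boundary is well known [9], and least squares at low-discrepancy points is analysed in [10].

To our knowledge, the dependence of the best possible risk on the permitted discrepancy has not been determined before. The same applies to the corresponding cost of adaptation. Our lower bounds use standard testing arguments [16], with divergences computed for sequential plans as in [17].

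**2. Notation. Assumptions. Construction of the plan and the estimators.** Throughout, $n$ is sufficiently large and

$$(\log n)^d/n\le\delta\le1 .$$

Fix an integer $r>s$ and a number $\theta\in(0,1/2]$. The constants $c,C$ and those implied by $\asymp$ may depend on the fixed parameters, but never on $n,\delta,N,f$. Sums of $p$-th powers are read as maxima when $p=\infty$. Put

$$\kappa=1-2/p,\qquad \delta_*=n^{-d/(s+d-2d/q)},\qquad\bar\delta=\max(\delta,\delta_*).$$

Since $s>2d/q$, the bound in (2) is smaller than $\delta_*$.

*The plan.* Fix a smooth $g:(0,\infty)\to[0,1]$ with $g(u)=u^\theta$ for $u\le1/2$ and $g(u)=0$ for $u\ge1$. Define

$$h(x)=1+\frac{c_0}{u}\Big(u\frac{d}{du}\Big)^dg(u),\qquad u=\frac{t_1\cdots t_d}{\delta},\quad t_j=1-|x_j|.\tag{3}$$

For a small constant $c_0>0$, the measure $\pi=h\mu$ is a probability measure (Section 6, part A).

By the theorem of Aistleitner, Bilyk and Nikolov [11], every Borel probability measure on the cube admits $n$ points whose discrepancy relative to that measure is at most $C_d(\log n)^{d-1/2}/n$. Let $V(n,\delta)$ be such a set for $\pi$. It is a fixed plan determined by $n,\delta,d$ and $g$.

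*Cells.* A *level* is a number $N=2^J$, $J\ge0$. The *cells* $Q$ of level $N$ are given by the signs of the $x_j$ and the inequalities

$$(i_j-1)^2/N^2<t_j\le i_j^2/N^2,\qquad 1\le i_j\le N .$$

Boundary points are assigned so that the cells form nested partitions of $I$ into boxes. The sides of $Q$ are $l_j=(2i_j-1)/N^2$. Put

$$v_Q=\prod_j(i_j/N)^2,\qquad \nu_Q=n\mu(Q)\max(1,\delta/v_Q)^{1-\theta}.$$

Call $Q$ *usable* if $\nu_Q\ge(\log n)^{d+1}$.

*The estimator $\hat f_N$.* Cut each side of a cell $Q$ into $4dr^2$ equal parts, and call the resulting boxes *pieces*. Every piece of a usable cell contains points of the plan (part A). A bar denotes the vector of averages over the points in each piece.

On a usable cell, $\hat f_N$ is the polynomial $P$ of degree less than $r$ in each variable that minimizes the Euclidean norm $|\bar y-\bar P|$. On other cells $\hat f_N=0$.

To describe its noise, put

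$$\delta_N=\max(\delta,N^{-2d}),\quad m_N=N^d\sqrt{\delta_N},\quad w_N=N^{-d}\sqrt{\delta_N},\quad T_N=(nw_N^{\kappa})^{-1/2},$$

$$S_N=\Big(\sum_Q\mu(Q)\,[n\max(\mu(Q),w_N)]^{-p/2}\Big)^{1/p}\ \ (p<\infty),\qquad S_N=\Big(\frac{\log 2m_N}{nw_N}\Big)^{1/2}\ \ (p=\infty).$$

A level is *admissible* if $nw_N\ge2^d(\log n)^{d+1}$.

**3. Main result.** In Sections 3 and 4 we take $q=p$. Define

$$\Psi=\begin{cases}1,&2\le p<4,\\[2pt] [\log(2/\delta)]^{d/2},&p=4,\\[2pt] \bar\delta^{\,2/p-1/2}\,\big[\min\{\log(2/\bar\delta),\ \log(2\bar\delta/\delta_*)\}\big]^{2(d-1)/p},&4<p<\infty,\\[2pt] \bar\delta^{\,-1/2}\log(2\bar\delta/\delta_*),&p=\infty,\end{cases}$$

$$\Delta=(\Psi/n)^{s/(2s+d)} .$$

Thus $n/\Psi$ acts as the effective number of observations.

**Theorem 1.** *Let $2\le p\le\infty$, $s>2d/p$ and $(\log n)^d/n\le\delta\le1$. Then*

$$\mathcal R_{p,p}(n,\delta)\asymp\Delta .$$

*The upper bound is attained on the fixed plan $V(n,\delta)$ by $\hat f_N$ with $N\asymp\Delta^{-1/s}$.*

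In particular, one plan serves all $s$ and $p$, and sequential planning does not improve the order.

**Remark.** For $\delta=(\log n)^d/n$, the upper bounds of Theorems 1–3 hold on *every* fixed plan satisfying (2). Those of Theorems 1 and 2 hold on the regular grid as well.

**Corollary 1.** *Let $2\le p\le\infty$ and $s>2d/p$. The minimax $L_p$ risk on $K_p(s)$ has the following order.*

| | any fixed plan with (2) | best unrestricted plan |
|---|---|---|
| $2\le p<4$ | $n^{-s/(2s+d)}$ | $n^{-s/(2s+d)}$ |
| $p=4$ | $((\log n)^{d/2}/n)^{s/(2s+d)}$ | $n^{-s/(2s+d)}$ |
| $4<p<\infty$ | $n^{-s/(2s+2\kappa d)}$ | $n^{-s/(2s+d)}$ |
| $p=\infty$ | $n^{-s/(2s+2d)}$ | $(\log n/n)^{s/(2s+d)}$ |

*If $p\ge4$ and $\delta(n)\to0$, however slowly, then $\mathcal R_{p,p}(n,\delta(n))/\mathcal R_{p,p}(n,1)\to\infty$.*

**4. Adaptive denoising.** Put

$$\tilde\Delta=\min\Big\{\Big(\frac{\log n}{n}\Big)^{s/(2s+2\kappa d)},\ \Big(\frac{\log n}{n\,\delta^{\kappa/2}}\Big)^{s/(2s+\kappa d)}\Big\},\qquad\Lambda_N=C_0\big(S_N+T_N\sqrt{\log n}\big),$$

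where $C_0$ is a large constant independent of $s$. Following Lepski [13], let $\hat N$ be the least admissible level $N$ such that $\|\hat f_N-\hat f_M\|_p\le4\Lambda_M$ for all admissible $M>N$.

**Theorem 2.** *Let $2\le p\le\infty$ and $(\log n)^d/n\le\delta\le1$.*

*(a) On $V(n,\delta)$ the estimator $\hat f_{\hat N}$, which does not use $s$, has $L_p$ risk at most $C(\Delta+\tilde\Delta)$ on $K_p(s)$ for every $s\in(2d/p,r)$.*

*(b) Let $s>2d/p$ and $\varepsilon>0$. Take any non-sequential $\delta$-plan or, if $\delta\le\delta_*$, any $\delta$-plan. If an estimator satisfies $\mathbf E_0\|\hat f\|_p\le n^{-\varepsilon}\Delta$ at the zero signal, then its maximal $L_p$ risk on $K_p(s)$ is at least $c_\varepsilon(\Delta+\tilde\Delta)$.*

We make no claim in (b) about sequential plans with $\delta>\delta_*$.

**Corollary 2.** *Let $2\le p\le\infty$ and $2d/p<s<s_1$. On fixed plans with (2), one estimator can attain the order given for these plans in Corollary 1 on both $K_p(s)$ and $K_p(s_1)$ if and only if $p<4$, or $p=4$ and $d\ge2$.*

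A logarithmic cost of adaptation is familiar in estimation at a point [13], [14]. It appears here for an integral loss because, under (2) and for $p>4$, a bounded number of corner cells carry a fixed share of the risk.

**5. Denoising in other norms.** Now let $p,q\in[1,\infty]$ be unrelated. Put $\alpha=s/d$ and

$$\beta_1=\frac{\alpha}{2\alpha+1},\qquad\beta_2=\frac{\alpha-1/q+1/p}{2\alpha+1-2/q},\qquad\beta=\min(\beta_1,\beta_2),$$

$$A=\alpha/2-1/q>0,\qquad\chi=\beta(1+2A)-A-1/p .$$

Here $\beta$ is the classical exponent for ordinary smoothness classes [3].

We use the pointwise rule of Goldenshluger and Nemirovski [15]. Consider all levels up to the first one that is at least $n^{1/(d\theta)}$. For $x$ in a cell $Q$ of level $N$ put

$$\lambda_N(x)=\big((\log n)^{d+2}/\nu_Q\big)^{1/2}.$$

Take the least $N$ for which the intervals $\hat f_M(x)\pm2\lambda_M(x)$, $M\ge N$, have a common point. Let $f^*(x)$ be the midpoint of their intersection, truncated at $\pm\log n$. This estimator does not use $s,p,q$ or $\sigma$.

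**Theorem 3.** *Let $1\le p,q\le\infty$, $s>2d/q$ and $(\log n)^d/n\le\delta\le1$. Then*

$$c\,n^{-\beta}\max(1,\bar\delta^{-\chi})\ \le\ \mathcal R_{p,q}(n,\delta)\ \le\ (\log n)^C\,n^{-\beta}\max(1,\bar\delta^{-\chi}).$$

*The upper bound is attained by $f^*$ on $V(n,\delta)$ whenever $s<r$ and $\theta\le1/2-d/(sq)$.*

So condition (2) costs a power of $n$ exactly when $\chi>0$. For $q=2$, the case closest to [1], this means $p>2(2s+d)/(s+d)$.

**Corollary 3.** *Let $s>d$ and $4<p\le\infty$. On any fixed plan with (2), the minimax $L_p$ risk on $K_2(s)$ is of order $n^{-(s-\kappa d)/(2s)}$. An estimator attaining the corresponding order for some $s_1>s$ has maximal risk at least $c(\log n/n)^{(s-\kappa d)/(2s)}$ on $K_2(s)$.*

Consequently the optimality statement of [1, Section 5], read in the minimax sense on $K_p(s)$ or $K_2(s)$, cannot hold for $p>4$. This is so even if one compares only estimators that use the same plan.

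**6. Proofs.**

**A. The plan.** We show that $\operatorname{disc}V(n,\delta)\le\delta$ and that

$$\text{each piece of a usable cell }Q\text{ contains at least }c\nu_Q\text{ points.}\tag{4}$$

On functions of $u$ we have $t_j\,\partial/\partial t_j=u\,d/du$. Hence, in each orthant,

$$h-1=\frac{\partial^dG}{\partial t_1\cdots\partial t_d},\qquad G(t)=c_0\delta\,g(t_1\cdots t_d/\delta).$$

The function $h-1$ equals $c_0\theta^du^{\theta-1}$ for $u\le1/2$, is $O(c_0)$ for $1/2\le u\le1$, and vanishes for $u\ge1$. So it is integrable, and for small $c_0$ we have $h\ge c\max(1,u^{\theta-1})$.

The function $G$ extends continuously by zero to the faces $t_j=0$, and $G(1,\dots,1)=0$. Therefore $\int h\,d\mu=1$. Inclusion–exclusion in each orthant gives, for every box $R$,

$$|\pi(R)-\mu(R)|\le2^d\sup|G|\le2^dc_0\delta\le\delta/2 .$$

Passing from $\pi$ to $V(n,\delta)$ adds at most $C(\log n)^{d-1/2}/n\le\delta/2$ to the discrepancy.

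On $Q$ we have $u\le v_Q/\delta$, so each piece has $\pi$-measure at least $c\nu_Q/n$. The error in its number of points is $O((\log n)^d)=o(\nu_Q)$ for usable $Q$. This proves (4).

Since $\mu(Q)\ge2^{-d}N^{-d}\sqrt{v_Q}$, $v_Q\ge N^{-2d}$ and $\theta\le1/2$, we also have

$$\nu_Q\ge2^{-d}\,n\max(\mu(Q),w_N).\tag{5}$$

In particular, all cells of an admissible level are usable.

The upper bounds below use the plan only through (4). To justify the Remark, let $\delta=(\log n)^d/n$. If $v_Q<\delta$, then $\mu(Q)\le v_Q$ gives $\nu_Q\le n\delta$, so $Q$ is not usable. Thus usable cells have $\nu_Q=n\mu(Q)$, and (4) follows from (2).

For the same $\delta$, admissible levels have $w_N=N^{-2d}$, and hence $N^2=o(n^{1/d})$. The sides of all pieces are then much longer than the step of the regular grid. So (4) holds for the grid at admissible levels, which is all that Theorems 1 and 2 need.

**B. Approximation.** Put $\omega(x)=\sqrt{1-x^2}$. We use three classical inequalities, valid for $1\le q\le\infty$; see [12, Chapters 7, 8, 12]. For a polynomial $P$ of degree at most $M$ in one variable, the Bernstein and Markov inequalities are

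$$\|\omega^kP^{(k)}\|_q\le C_kM^k\|P\|_q,\qquad\|P^{(k)}\|_q\le C_kM^{2k}\|P\|_q .\tag{6}$$

For a smooth function $F$ on $I$, the Jackson inequality is

$$E_M(F)_q\le CM^{-r}\Big(\|F\|_q+\sum_j\|\omega(x_j)^r\partial_j^rF\|_q\Big).\tag{7}$$

On a cell of level $N$,

$$\omega(x_j)/(\sqrt2N)\le l_j\le2\omega(x_j)/N+N^{-2}.\tag{8}$$

Let $e_Q(f)$ be the error of best uniform approximation of $f$ on $Q$ by polynomials of degree less than $r$ in each variable. Let $e_N(f)$ be the function equal to $e_Q(f)$ on each cell $Q$ of level $N$.

**Lemma 1.** *If $2d/q<s<r$ and $f\in K_q(s)$, then $\|f\|_\infty\le C$ and $\|e_N(f)\|_q\le CN^{-s}$.*

*Proof.* Let $M$ be a level and let $P$ have degree at most $M$ in each variable. Write $[P]_N=(\sum_Q\mu(Q)\sup_Q|P|^q)^{1/q}$.

First let $M\le N$, and regard $l_j$ as a function of $x_j$. Applying (6) and (8) in each variable gives, for every multi-index $\gamma$,

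$$\|l^\gamma\partial^\gamma P\|_q\le C_\gamma(M/N)^{|\gamma|}\|P\|_q .$$

For smooth $F$, the fundamental theorem of calculus in each variable and Hölder's inequality give

$$\mu(Q)\sup_Q|F|^q\le C\sum_{\gamma\in\{0,1\}^d}\int_Q|l^\gamma\partial^\gamma F|^q\,d\mu .$$

Taylor's formula gives $e_Q(P)\le C\sum_{|\gamma|=r}\sup_Q|l^\gamma\partial^\gamma P|$. Combining the three estimates,

$$[P]_N\le C\|P\|_q,\qquad\|e_N(P)\|_q\le C(M/N)^r\|P\|_q .$$

Now let $M>N$. Every cell $Q'\subset Q$ of level $M$ satisfies $\mu(Q)\le(M/N)^{2d}\mu(Q')$. Hence

$$\|e_N(P)\|_q\le[P]_N\le(M/N)^{2d/q}[P]_M\le C(M/N)^{2d/q}\|P\|_q .$$

Taking $N=1$ yields

$$\|P\|_\infty\le CM^{2d/q}\|P\|_q.\tag{9}$$

Differences of best approximants give an expansion $f=\sum_MP_M$ over the levels, with $P_M$ of degree at most $M$ and $\|P_M\|_q\le CM^{-s}$. By (9) the series converges uniformly and $\|f\|_\infty\le C$. Finally,

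$$\|e_N(f)\|_q\le C\sum_{M\le N}(M/N)^rM^{-s}+C\sum_{M>N}(M/N)^{2d/q}M^{-s}\le CN^{-s}.\qquad\square$$

Fix a smooth function $b\ge0$ with maximum $1$ and support inside the open unit cube. Let $b_Q$ be its affine copy on $Q$.

**Lemma 2.** *Let $f=\sum_Qa_Qb_Q$, the sum being over cells of level $N$. If $\|f\|_q\le cN^{-s}$ with $c$ small enough, then $f\in K_q(s)$.*

*Proof.* The supports are disjoint, so (8) gives $\|\omega(x_j)^r\partial_j^rf\|_q\le CN^r\|f\|_q$. By (7) and the trivial bound $E_M(f)_q\le\|f\|_q$,

$$E_M(f)_q\le C\min(1,N/M)^r\|f\|_q\le C(N/M)^s\|f\|_q.\qquad\square$$

**C. The size of $S_N$.** Let $N=2^J$. For $a\in\{0,\dots,J\}^d$, a *block* is the union of the cells of one orthant with $2^{a_j-1}<i_j\le2^{a_j}$ for all $j$. Its *rank* is $k=a_1+\dots+a_d$.

A block of rank $k$ is a box. It consists of $\asymp2^k$ cells, each of measure $\asymp2^kN^{-2d}$. Its own measure is $\asymp4^kN^{-2d}\asymp v_Q$ for each of its cells $Q$.

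The number of blocks of rank $k$ is

$$z_k\asymp(1+\min(k,dJ-k))^{d-1}.$$

Indeed, by symmetry we may take $k\le dJ/2$. The upper bound is clear. For the lower bound, choose $a_1,\dots,a_{d-1}$ freely within $k/d^2$ of $k/d$; for bounded $k$ use $z_k\ge1$.

Let $k_0=\lfloor\log_2m_N\rfloor\in[0,dJ]$. A block of rank $k_0$ has measure $\asymp\delta_N$ and consists of $\asymp m_N$ cells of measure $\asymp w_N$. In particular $T_N\le CS_N$. For $p<\infty$,

$$S_N^p\asymp n^{-p/2}N^{dp-2d}\sum_{k=0}^{dJ}z_k4^k\max(2^k,m_N)^{-p/2}\asymp n^{-p/2}N^{dp-2d}\sum_{k=k_0}^{dJ}z_k2^{k(2-p/2)}.\tag{10}$$

The terms with $k<k_0$ could be dropped because $z_k\le C(1+|k-k_0|)^{d-1}z_{k_0}$.

For $p<4$ the last sum has the order of its last term, and for $p>4$ that of its first term. For $p=4$ it is $\asymp(1+dJ-k_0)^d$. Thus $S_N^2\asymp N^d\Phi_N/n$, where

$$\Phi_N=\begin{cases}1,&p<4,\\ [\log(2/\delta_N)]^{d/2},&p=4,\\ \delta_N^{2/p-1/2}[\min\{\log(2/\delta_N),\log2m_N\}]^{2(d-1)/p},&4<p<\infty,\\ \delta_N^{-1/2}\log2m_N,&p=\infty.\end{cases}$$

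Let $q=p$ and choose a level $N_1\asymp(n/\Psi)^{1/(2s+d)}$. Since $\Psi\le n^{1/2}(\log n)^C$, we have $N_1\ge n^c$. We claim that

$$S_{N_1}\asymp N_1^{-s}\asymp\Delta.\tag{11}$$

It suffices to show $\Phi_{N_1}\asymp\Psi$. For $p<4$ this is trivial. For $p=4$ it follows from $N_1\ge n^c$ and $\delta\ge1/n$.

For $p>4$ put $t=\bar\delta/\delta_*\ge1$ and $N_*=\delta_*^{-1/(2d)}$, so that $N_*^{2s+d}=n\delta_*^{\kappa-1/2}$. Write $\Psi=\bar\delta^{1/2-\kappa}L$, where $c\le L\le C(1+\log t)^C$. Then

$$(N_1/N_*)^{2s+d}\asymp t^{\kappa-1/2}/L .$$

As $\kappa>1/2$, this gives $c\le N_1/N_*\le Ct^C$. Hence $\delta_{N_1}\asymp\bar\delta$ and $ct\le m_{N_1}^2\le Ct^C$. Therefore $\log2m_{N_1}\asymp\log2t$, which proves (11).

**D. The upper bound in Theorem 1.** Let $Q$ be usable and let $P$ have degree less than $r$ in each variable. By Markov's inequality, the oscillation of $P$ on a piece is at most $\frac12\sup_Q|P|$. Hence $\sup_Q|P|\le2|\bar P|$.

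Let $P_0$ be a best approximant of $f$ on $Q$. The vector of averages of $\hat f_N-P_0$ is an orthogonal projection of $\bar y-\bar P_0$. With (4) this gives

$$|\hat f_N-f|\le C_1e_Q(f)+C\nu_Q^{-1/2}|Z_Q|\quad\text{on }Q.\tag{12}$$

Here the $Z_Q$ are standard Gaussian vectors of fixed dimension, independent within a level.

For admissible $N$, (5) and Lemma 1 now give

$$\|\hat f_N-f\|_p\le C_2N^{-s}+C_3\zeta_N,\qquad\zeta_N=\Big\|\sum_Q\frac{|Z_Q|\,\mathbf 1_Q}{\sqrt{n\max(\mu(Q),w_N)}}\Big\|_p,\tag{13}$$

with $C_3$ independent of $s$.

We have $\mathbf E\zeta_N\le CS_N$. For $p<\infty$ this is Jensen's inequality. For $p=\infty$, at most $C(2^jm_N)^d$ cells have $\mu(Q)\le2^jw_N$, so

$$nw_N\,\mathbf E\zeta_N^2\le C\sum_{j\ge0}2^{-j}\log(2^{j+1}m_N)\le C\log2m_N .$$

Finally, $nw_N=w_N^{2/p}T_N^{-2}\ge N^{-4d/p}T_N^{-2}$ and $s>2d/p$. Hence

$$\text{every level with }N\ge n^c\text{ and }T_N\le CN^{-s}\text{ is admissible.}\tag{14}$$

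This applies to $N_1$, and (11) and (13) give the upper bound.

**E. The lower bound in Theorem 1.** Call a block $B$ *large* if $\mu(B)\ge c\delta$, for a fixed $c>0$. Blocks of rank at least $k_0$ are large. For every $\delta$-plan, every signal and every large block,

$$\mathbf E_f\,n(B)\le n(\mu(B)+\delta)\le Cn\mu(B).\tag{15}$$

For any plan, the chain rule for the Kullback–Leibler divergence gives

$$\mathrm{KL}(\mathbf P_f,\mathbf P_{f'})=\frac1{2\sigma^2}\,\mathbf E_f\sum_i(f-f')^2(x_i).\tag{16}$$

For every event $\Omega$ we also have the standard inequality

$$\mathrm{KL}(\mathbf P,\mathbf P')\ge\mathbf P(\Omega)\log(1/\mathbf P'(\Omega))-\log2.\tag{17}$$

Below, $\eta>0$ is a small constant. For a vector of signs $\epsilon=(\epsilon_Q)$, let $\epsilon^Q$ be the vector with the sign at $Q$ reversed.

**Lemma 3.** *Let $p<\infty$, and let $Q$ run over the cells of some large blocks of one level. Put*

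$$f_\epsilon=\eta\sum_Q\epsilon_Q(n\mu(Q))^{-1/2}b_Q,\qquad\rho=\|f_\epsilon\|_p .$$

*For every $\delta$-plan and every estimator, $\max_\epsilon\mathbf E_\epsilon\|\hat f-f_\epsilon\|_p\ge c\rho$.*

*Proof.* Replace $\hat f$ by a nearest $f_{\hat\epsilon}$, which at most doubles the loss. Let $\epsilon$ be uniformly distributed. By (15), at least half of the cells of each block satisfy $\mathbf E\,n(Q)\le Cn\mu(Q)$, where the expectation includes $\epsilon$.

For such a cell, (16) bounds the average of $\mathrm{KL}(\mathbf P_\epsilon,\mathbf P_{\epsilon^Q})$ by $C\eta^2$. Pinsker's inequality then gives $\mathbf P(\hat\epsilon_Q\ne\epsilon_Q)\ge1/4$.

Cells of one block have comparable measures, so $X=\|f_{\hat\epsilon}-f_\epsilon\|_p$ satisfies $\mathbf EX^p\ge c\rho^p$. Since $X\le2\rho$, it follows that $\mathbf EX\ge c\rho$. $\square$

Let $N=N_1$ and $p<\infty$. Apply Lemma 3 to all blocks of rank at least $k_0$. By (10) and (11), $\rho\asymp\eta S_N\asymp\eta N^{-s}$. By Lemma 2 the signals lie in $K_p(s)$, and the bound follows.

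Let $p=\infty$. Take one block of rank $k_0$, with $m\asymp m_N$ cells, and put $f_\epsilon=\eta S_N\sum_Q\epsilon_Qb_Q$. These signals lie in $K_\infty(s)$ and are at mutual distance $2\eta S_N$. Define $\hat\epsilon$ as before.

Suppose that $\mathbf P_\epsilon(\hat\epsilon=\epsilon)\ge0.9$ for all $\epsilon$. Then the average over $Q$ of $\mathbf P_\epsilon(\hat\epsilon=\epsilon^Q)$ is at most $1/(10m)$. By (17) and Jensen's inequality, the average of $\mathrm{KL}(\mathbf P_{\epsilon^Q},\mathbf P_\epsilon)$ over $Q$ and $\epsilon$ is at least

$$0.9\log(10m)-\log2\ge\tfrac12\log(10m).$$

By (15), (16) and the substitution $\epsilon\mapsto\epsilon^Q$, the same average is at most

$$C\eta^2S_N^2\,nw_N=C\eta^2\log2m_N .$$

For small $\eta$ this is a contradiction. So the risk is at least $\eta S_N/10$ for some $\epsilon$. Theorem 1 is proved.

**F. Proof of Theorem 2.** We have $T_N^2=n^{-1}\min(N^{2d},N^d\delta^{-1/2})^\kappa$. Hence the equation $T_N\sqrt{\log n}=N^{-s}$ has the unique real solution $N=\tilde\Delta^{-1/s}$. Let $N_2$ be a level of this order. Then $N_2\ge n^c$.

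(a) The quantities $S_N$ and $T_N$ are nondecreasing, since the partitions are nested, $w_N$ decreases and $m_N$ does not decrease. By part C, $\Lambda_{2N}\le C\Lambda_N$. At $N=\min(N_1,N_2)$ we have $\Lambda_N\asymp N^{-s}\asymp\Delta+\tilde\Delta$. Multiplying this level by a large fixed power of two gives a level $N_0$ with

$$C_2N_0^{-s}\le\Lambda_{N_0}\asymp N_0^{-s}\asymp\Delta+\tilde\Delta .$$

It is admissible by (14).

Since $p\ge2$, the variable $\zeta_N$ is a $T_N$-Lipschitz function of the Gaussian vector $(Z_Q)$. There are $O(\log n)$ admissible levels. By Gaussian concentration, for large $C_0$ the event

$$\Omega=\{C_3\zeta_N\le\Lambda_N\text{ for all admissible }N\}$$

has probability at least $1-n^{-3}$.

On $\Omega$, (13) gives $\|\hat f_M-f\|_p\le2\Lambda_M$ for admissible $M\ge N_0$. Therefore $\hat N\le N_0$ and $\|\hat f_{\hat N}-f\|_p\le6\Lambda_{N_0}$.

Off $\Omega$ the loss is at most $C+C\sum_N\zeta_N$, and $\mathbf E\zeta_N^2\le C$ at admissible levels. By the Cauchy–Schwarz inequality this part of the risk is $O(1/n)$, which is negligible.

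(b) By Theorem 1 we may assume $\tilde\Delta\ge\Delta$. Let $N=N_2$. There is a cell $Q$ with

$$\mu(Q)\asymp w_N,\qquad\mathbf E_f\,n(Q)\le Cnw_N\quad\text{for all }f .$$

For a non-sequential plan the expected counts do not depend on $f$, and (15) gives such a cell in a block of rank $k_0$. If $\delta\le\delta_*$, then $N\asymp(n/\log n)^{1/(2s+2\kappa d)}$ and $\delta\le CN^{-2d}$. In that case a corner cell works for every $\delta$-plan.

Put

$$f=\eta\,\big(\log n/(nw_N)\big)^{1/2}\,b_Q,\qquad\rho=\|f\|_p\asymp\eta\tilde\Delta.\tag{18}$$

By Lemma 2, $f\in K_p(s)$. By (16), $\mathrm{KL}(\mathbf P_f,\mathbf P_0)\le C\eta^2\log n$.

By the hypothesis and Markov's inequality, the event $\Omega=\{\|\hat f\|_p\ge\rho/2\}$ has $\mathbf P_0(\Omega)\le Cn^{-\varepsilon}/\eta$. If $C\eta^2<\varepsilon/4$, then (17) forces $\mathbf P_f(\Omega)<1/2$ for large $n$. Hence $\mathbf E_f\|\hat f-f\|_p\ge\rho/4$. Theorem 2 is proved.

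**G. Proof of Theorem 3.** For $z\ge1$ put

$$m^{(1)}=z^{1/(2\alpha+1)},\qquad m^{(2)}=z^{1/(2\alpha+1-2/q)} .$$

*Lower bound.* Take $v\in\{\bar\delta,1\}$ and $z=nv^{1+2A}$. Then $z\ge1$, because $\delta_*=n^{-1/(1+2A)}$.

For $m\in\{m^{(1)},m^{(2)}\}$ choose a level with $N^d\asymp m/\sqrt v$ and $N^d\ge m$, and a block with $\asymp m$ cells. This block has measure $\asymp v\ge\delta$, so it is large. For its cells,

$$(n\mu(Q))^{-1/2}\asymp v^A(m/z)^{1/2},\qquad N^{-s}\asymp v^{A+1/q}m^{-\alpha}.$$

For $m=m^{(1)}$ and $p<\infty$, the signals of Lemma 3 on this block have $L_q$ norm $\asymp\eta N^{-s}$. By Lemmas 2 and 3 the risk is at least $cv^{A+1/p}z^{-\beta_1}$.

For $m=m^{(2)}$, choose by (15) a cell with $\mathbf E_0\,n(Q)\le Cn\mu(Q)$, and put $f=\eta(n\mu(Q))^{-1/2}b_Q$. Again $\|f\|_q\asymp\eta N^{-s}$, and $\mathrm{KL}(\mathbf P_0,\mathbf P_f)\le C\eta^2$. Testing $0$ against $f$ shows that the risk is at least $c\|f\|_p\asymp v^{A+1/p}z^{-\beta_2}$.

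For $p=\infty$ we have $\beta=\beta_2$. So in every case the risk is at least

$$cv^{A+1/p}z^{-\beta}=cn^{-\beta}v^{-\chi}.$$

The two choices of $v$ give the lower bound.

*Upper bound.* The levels in use contain at most $n^C$ cells. By (12), with probability at least $1-n^{-2}$,

$$|\hat f_N-f|\le C_1e_N(f)+\lambda_N\tag{19}$$

on all usable cells. On other cells (19) holds because $\lambda_N\ge\sqrt{\log n}\ge\|f\|_\infty$. The exceptional event contributes $O(n^{-2}\log n)$ to the risk, so assume (19) everywhere.

Since $\nu_Q\le n\mu(Q)^\theta\le nN^{-d\theta}$, no cell of the last level is usable, and $C_1e_N(f)\le\lambda_N$ there. For given $x$, let $N_0$ be the least level such that $C_1e_M(f)(x)\le\lambda_M(x)$ for all $M\ge N_0$.

All intervals with $M\ge N_0$ contain $f(x)$. Hence $|f^*(x)-f(x)|\le4\lambda_{N_0}(x)$. If $N_0>1$, the defining inequality fails at $N_0/2$. Since $\lambda_{2N}\le2^d\lambda_N$, we get

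$$|f^*-f|\le4\lambda_1+C\sum_N\min(e_N(f),\lambda_N).\tag{20}$$

The first term is at most $(\log n)^Cn^{-1/2}$. There are $O((\log n)^{d+1})$ blocks in all, so it suffices to bound the contribution of one block.

Let the block have measure $v$ and $m$ cells. Put

$$z=nv^{1+2A}\max(1,\delta/v)^{1-\theta},\qquad\tau=(m/z)^{1/2},\qquad a_Q=v^{-A}e_Q(f).$$

On the block, $\lambda_N\le(\log n)^Cv^A\tau$. Lemma 1 and $N^d\asymp m/\sqrt v$ give $(m^{-1}\sum a_Q^q)^{1/q}\le Cm^{-\alpha}$. We claim that

$$Y:=\Big(m^{-1}\sum_Q\min(a_Q,\tau)^p\Big)^{1/p}\le C\min(1,z^{-\beta}).\tag{21}$$

If $q\ge p$, this follows from $Y\le C\min(\tau,m^{-\alpha})$. If $q<p$, then

$$Y\le C\min\big\{\tau,\ \ \tau^{1-q/p}m^{-\alpha q/p},\ \ m^{-\alpha+1/q-1/p}\big\}.$$

The third entry is always at most $1$. For $z\ge1$, the first entry is at most $z^{-\beta_1}$ when $m\le m^{(1)}$, and the third is at most $z^{-\beta_2}$ when $m\ge m^{(2)}$. The second is monotone in $m$ and takes exactly these two values at $m^{(1)}$ and $m^{(2)}$. This proves (21).

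Up to logarithmic factors, the block therefore contributes at most

$$H(v)=v^{A+1/p}\min(1,z^{-\beta})$$

to the $L_p$ norm of (20). There are three cases.

- If $v\ge\bar\delta$, then $H(v)\le n^{-\beta}v^{-\chi}\le n^{-\beta}\max(1,\bar\delta^{-\chi})$.
- If $v<\bar\delta=\delta_*$, then $H(v)\le\delta_*^{A+1/p}=n^{-\beta}\delta_*^{-\chi}$.
- If $v<\bar\delta=\delta$, then $H(v)\le n^{-\beta}\delta^{-\chi}(v/\delta)^{1/p+A(1-2\beta)-\theta\beta}$. The last exponent is nonnegative, because $\theta\le A/\alpha$ and $\beta\le\alpha(1-2\beta)$.

Theorem 3 is proved.

**H. The corollaries.** The table in Corollary 1 follows from Theorem 1 and the Remark, with $\delta\asymp(\log n)^d/n$ and with $\delta=1$.

If $\delta(n)\to0$, we may assume $\delta(n)\ge(\log n)^d/n$ by monotonicity. Then $\Psi\to\infty$ for $4\le p<\infty$. For $p=\infty$, considering $\bar\delta\ge\sqrt{\delta_*}$ and $\bar\delta<\sqrt{\delta_*}$ separately gives $\Psi/\log n\to\infty$.

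For Corollary 2, under (2) we have $\tilde\Delta=(\log n/n)^{s/(2s+2\kappa d)}$. This is $O(\Delta)$ exactly when $p<4$, or $p=4$ and $d\ge2$. In these cases apply Theorem 2(a) with $r>s_1$. In the other cases, an estimator that is optimal in order on $K_p(s_1)$ satisfies the hypothesis of Theorem 2(b), and so is not optimal in order on $K_p(s)$.

For Corollary 3, (9) gives $\|P\|_p\le\|P\|_\infty^\kappa\|P\|_2^{1-\kappa}\le CM^{\kappa d}\|P\|_2$. The expansion in Lemma 1 then shows that

$$K_2(s)\subset C\,K_p(s'),\qquad s'=s-\kappa d>2d/p .$$

The upper bound follows from Corollary 1 with $s'$, and the lower bound from Theorem 3.

For the last assertion, repeat the proof of Theorem 2(b) with $s'$. There $N\asymp(n/\log n)^{1/(2s)}$, and the signal (18) has $\|f\|_2\asymp\eta(\log n/n)^{1/2}\asymp\eta N^{-s}$. By Lemma 2 it lies in $K_2(s)$. $\square$

**7. An example.** Consider an image, $d=2$, recovered in the uniform norm.

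On $K_\infty(2)$ we have $\delta_*=n^{-1/2}$. For $\delta=n^{-a}$, Theorem 1 gives

$$\mathcal R_{\infty,\infty}(n,n^{-a})\asymp\begin{cases}n^{-1/4},&1/2\le a<1,\\ n^{-(2-a)/6}(\log n)^{1/3},&0\le a<1/2 .\end{cases}$$

On a Niederreiter plan the best order is thus $n^{-1/4}$. It worsens to at least $(\log n/n)^{1/4}$ if the estimator must also be optimal in order for some larger $s$. Relaxing the discrepancy as far as $n^{-1/2}$ gains nothing. Beyond that point the order improves steadily, reaching $(\log n/n)^{1/3}$.

On $K_2(3)$, Theorem 3 has $\beta=1/3$, $\chi=1/4$ and $\delta_*=n^{-2/3}$. Every fixed plan with (2) has minimax risk of order $n^{-1/6}$. The plan $V(n,1)$ with $\theta=1/6$ attains $n^{-1/3}$ up to a logarithmic factor, and no plan has risk of smaller order than $n^{-1/3}$. Giving up low discrepancy here doubles the exponent.
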